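\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathcal J}
\newcommand{\Er}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Uad}{U_{\!\mathrm{ad}}}

\title{Optimal control with Gaussian joint chance state constraints:\\
sharp convergence rates of spherical-radial and Monte Carlo controls
for linear elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sampling error of the optimal control in strongly convex problems
with a Gaussian joint chance state constraint, governed by a linear
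$H^2$-regular elliptic PDE in dimension $d\le3$. We consider probability levels
$p>1/2$ at which the constraint is binding and strictly feasible. For almost
every such level, all stationary points (in a fixed ball) of the problem obtained
by spherical-radial decomposition (SRD) with $N$ random directions lie within
$O(N^{-1/2})$ of the optimal control with high probability, although this problem
is in general neither convex nor smooth. This holds for finitely many random
modes and, for one-sided bounds with a dominating positive mode, for a variant of
the SRD with infinitely many. For standard Monte Carlo sampling we prove the rates
$N^{-1/3}$, $N^{-1/3}(\log N)^{1/2}$ and $N^{-2/7}$ for $d=1,2,3$. We prove
matching lower bounds for the Poisson equation with sufficiently rich distributed
noise, unconstrained controls, and an upper state bound on an interior region. On
this class the SRD improves the order of convergence of the control, and the gain
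grows with the spatial dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

To solve a control problem with a joint chance state constraint, one usually
replaces the probability by a sample mean. Henrion, Stadler and Wechsung
\cite{HSW} compare two such means, standard Monte Carlo (MC) sampling and the
spherical-radial decomposition (SRD), through their variances at a fixed control.
By this measure both have error of order $N^{-1/2}$. The SRD gains a constant
factor, which can fade as the number of random modes grows \cite{WS}.

The purpose of the computation, however, is the optimal control. We determine how
accurately each method finds it. The orders of convergence turn out to be
different. With standard MC, the optimizer can bend the state around individual
samples, and this becomes cheaper as the spatial dimension increases. Exact
integration along rays removes the effect.

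\subsection{Problem statement}

Let $\D\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz domain and
$U=L^2(\D)$. A linear elliptic equation with control $u$ and additive Gaussian
data has a solution of the form $y=y_0+Su+X$. Here $S$ is linear, and we assume
that $X$ is a centered Gaussian field with continuous paths. We impose
$y\le\bar y$ on a compact set $T\subset\overline\D$, where
$b:=\bar y-y_0\in C(T)$. With the \emph{slack} $m_u:=b-Su$ and
$\Psi(m):=\PP(X\le m\text{ on }T)$, the reduced problem is
\begin{equation}\label{eq:P}
 \min_{u\in\Uad}\J(u)\quad\text{subject to}\quad\varphi(u):=\Psi(m_u)\ge p .
\end{equation}
A lower bound $\underline y$ is included by adding to $T$ a second copy on which
$(X,S,b)$ is replaced by $(-X,-S,y_0-\underline y)$. The following is assumed
throughout.
\begin{itemize}
\item[(A1)] $\Uad$ is closed and convex, $\J:U\to\mathbb R$ is $\alpha$-strongly
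convex with Lipschitz derivative, and $S:U\to H^2(\D)$ is bounded.
\item[(A2)] If $\operatorname{Var}X(x)=0$ at some $x\in T$, then $b(x)>0$ and
$(Su)(x)=0$ for all $u$. This accommodates Dirichlet boundaries.
\item[(A3)] $p>1/2$ and $\varphi(u_\circ)<p<\varphi(\check u)$, where $u_\circ$
minimizes $\J$ over $\Uad$ and $\check u$ is some element of $\Uad$.
\item[(A4)] One of the two cases (S), (L) below applies.
\end{itemize}

\noindent\emph{Case (S).} $X=\sum_{k=1}^K\zeta_ke_k$ with independent standard
normal $\zeta_k$. For $\omega$ uniform on $\mathbb S^{K-1}$ put
$a_\omega=\sum_k\omega_ke_k$ and
\[
 f(m,\omega):=\inf_{x:\,a_\omega(x)>0}F_\chi\big(m(x)/a_\omega(x)\big),
\]
where $F_\chi$ is the Chi distribution function with $K$ degrees of freedom and
$\inf\emptyset:=1$. This is the SRD integrand of \cite{HSW}.

\smallskip
\noindent\emph{Case (L).} $X=\zeta_1e+X'$, where $\zeta_1$ is standard normal and
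independent of $X'$, $e\ge0$, and $|X'|\le We$ on $T$ with $W<\infty$ almost
surely. Put $\omega=X'$ and
\[
 f(m,\omega):=\inf_{x:\,e(x)>0}\Phi\big((m(x)-X'(x))/e(x)\big),
\]
where $\Phi$ is the standard normal distribution function. This case is meant for
one-sided bounds and needs no truncation of $X$. It is line sampling \cite{KPS},
or equivalently the hybrid SRD of \cite{WS} with one mode and both of its rays.

\smallskip
In both cases $\EE f(m,\omega)=\Psi(m)$ for $m>0$. Given independent samples
$\omega_i$ or $X_i$, the SRD and MC problems are
\begin{align}
 \min_{u\in\Uad}\J(u)\quad&\text{subject to}\quad m_u>0,\quad
 \varphi_N(u):=N^{-1}\textstyle\sum_{i=1}^Nf(m_u,\omega_i)\ge p,\label{eq:SRD}\\
 \min_{u\in\Uad}\J(u)\quad&\text{subject to}\quad
 \hat\varphi_N(u):=N^{-1}\#\{i\le N:X_i\le m_u\text{ on }T\}\ge p.\label{eq:MC}
\end{align}
We compare their solutions with the solution $u_p$ of \eqref{eq:P} in the norm of
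$U$. For the MC lower bounds, and only there, we also assume:
\begin{itemize}
\item[(N)] $\Uad=U$, there is only an upper bound, and $T\subset\D$. The operator
$S$ solves the Poisson equation, so that $S(-\Delta g)=g$ for
$g\in C_c^\infty(\D)$. On some open ball $O\subset T$ we have $b\in H^2(O)$ and,
almost surely, $X\in H^2(O)$. The Cameron--Martin space of $X|_T$ contains
$1,x_1,\dots,x_d$ and $|x|^2$.
\end{itemize}

\subsection{Related literature}

Gradient formulas based on the SRD are derived in \cite{vAH}. Their use for random
state constraints is developed in \cite{GH,GHP,HSW}, and \cite{WS} extends the
method to infinitely many modes. The sampling estimates in \cite{HSW,WS} concern
the probability at a given control. We know of no convergence rates for the
solutions of \eqref{eq:SRD} or \eqref{eq:MC}.

In finite dimensions, consistency of the MC problem is studied in \cite{PAS}. The
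H\"older stability theory of \cite{HR} gives the rate $N^{-1/4}$ for its solutions
under a growth condition. Consistency of stationary points of other sampled
approximations is treated in \cite{RP,CLP}. For risk-neutral strongly convex
problems in Hilbert space, the rate $N^{-1/2}$ is known \cite{Milz}.

Our analysis of \eqref{eq:MC} draws on empirical process theory. The exponent
$1/3$ is the familiar one for estimators that optimize sums of indicators
\cite{KP}. The logarithm for $d=2$ has the same origin as the one in the
Leighton--Shor matching theorem \cite{LS}, and we obtain the upper bound from
Talagrand's ellipsoid theorem \cite{Tal}. Lower bounds by adaptively chosen bumps
on many scales appear in \cite{Dud,LS}. The main additional step here is to reduce
a constraint on entire sample paths to a constraint on points of
$\mathbb R^{d+1}$, using only the $H^2$ regularity of the optimal state.

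\subsection{Contributions, limitations and overview}

Under (A1)--(A4), our \emph{contributions} are as follows.
(1) For almost every $p$, all stationary points of \eqref{eq:SRD} in a fixed ball
are within $O(N^{-1/2})$ of $u_p$, with a Gaussian tail bound
(Theorem~\ref{thm:srd}). This covers the points at which local solvers aim. We
need neither differentiability of $\varphi$ nor a rank condition.
(2) For the same $p$, the global solutions of \eqref{eq:MC} have error $O_P(r_N)$
(Theorem~\ref{thm:upper}), where
\begin{equation}\label{eq:rate}
 r_N:=\begin{cases}
 N^{-1/3},&d=1,\\ N^{-1/3}(\log N)^{1/2},&d=2,\\ N^{-2/7},&d=3.
 \end{cases}
\end{equation}
(3) For every problem that satisfies (N), both results hold at every level allowed
by (A3), and $r_N$ is the exact order (Theorem~\ref{thm:lower}). For these
problems, accuracy $\varepsilon$ in the control takes $O(\varepsilon^{-2})$ samples
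in \eqref{eq:SRD}. In \eqref{eq:MC} it takes on the order of $\varepsilon^{-3}$,
$\varepsilon^{-3}|\log\varepsilon|^{3/2}$ and $\varepsilon^{-7/2}$ samples,
respectively.

The results have the following \emph{limitations}.
(1) Bilinear control, quasi-Monte Carlo sampling and spatial discretization are not
treated.
(2) In case (S) the constants depend on $K$. Two-sided bounds with infinitely many
modes are not covered.
(3) The lower bounds do not cover noise that enters only through the boundary.

As an \emph{overview}, Section~\ref{sec:stab} studies the dependence of $u_p$ on
$p$, and Section~\ref{sec:srd} treats the SRD. Sections~\ref{sec:upper}
and~\ref{sec:lower} contain the upper and lower bounds for MC. Auxiliary results
are collected in the appendix.

\subsection{Examples}

In both examples $\J$ is a quadratic tracking functional with a positive control
cost, and $\bar y$ is a positive constant.

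\begin{example}[Uncertain Neumann data]
The linear problem of \cite[Sec.~5]{HSW} is posed on $T=\overline\D=[0,1]^2$, with
noise on the side $x_1=0$ and Dirichlet conditions elsewhere. Reflection across
that side gives the regularity in (A1). After truncation, the problem is in case
(S). Without truncation,
\[
 X=\sum_{k\ge1}\zeta_k\,c\,k^{-2}\sin(k\pi x_2)\,
 \frac{\sinh(k\pi(1-x_1))}{\cosh(k\pi)} .
\]
Its trace on $x_1=0$ is almost surely $C^1$. By the maximum principle, $|X|$ is
thus bounded by a random multiple of the first mode. With an upper bound only, the
untruncated problem is in case (L).
\end{example}

\begin{example}[Uncertain right-hand side]
Let $-\Delta y=u+\xi$ in a convex domain with zero Dirichlet data, and let
$T\subset\D$ have nonempty interior. Suppose that $\xi$ is centered with covariance
$(I-\alpha_0\Delta)^{-2}$, $\alpha_0>0$, as in \cite[Sec.~6]{HSW}. Then
$\xi\in L^2(\D)$ almost surely, and its Cameron--Martin space contains
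$C_c^\infty(\D)$. Hence (N) holds. It also holds for each finite expansion of $\xi$
whose modes span the $d+2$ functions $\Delta(\chi q)$,
$q\in\{1,x_1,\dots,x_d,|x|^2\}$, where $\chi\in C_c^\infty(\D)$ equals one on $T$.
\end{example}

\subsection{Notation glossary}

We write $\|\cdot\|$ for the norm of $U$, $\|\cdot\|_\infty$ for the supremum norm,
and $\vee$, $\wedge$ for pointwise maximum and minimum. Constants $c,C>0$ may
depend on the problem data, including $p$, but not on $N$. The symbols $O_P$ and
$o_P$ denote orders in probability. Where measurability is in question,
probabilities of exceptional events are outer probabilities. We fix any radius $R$
such that $B_R:=\{\|u\|\le R\}$ contains $\{\J\le\J(\check u)\}$; constants may
depend on $R$. For log-concavity, Fernique's theorem and the Cameron--Martin
formula we refer to \cite{Bog}.

\section{Solution existence and stability in the probability level}\label{sec:stab}

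By (A1) and the entropy bound for Sobolev balls \cite{BS}, the covering numbers of
the image of a ball of radius $r$ satisfy
\begin{equation}\label{eq:entropy}
 \log\mathcal N\big(SB_r,\|\cdot\|_\infty,\varepsilon\big)\le C(r/\varepsilon)^{d/2}.
\end{equation}
In particular, $S:U\to C(T)$ is compact. The function $\Psi$ is log-concave and
upper semicontinuous. As in \cite[Sec.~2]{HSW}, problem \eqref{eq:P} therefore has
a unique solution $u_q\in B_R$ at each level $0<q\le\varphi(\check u)$.

\begin{lemma}\label{lem:slack}
Let $p_1=(p+1/2)/2$. There is a number $m_0>0$ such that $u\in B_R$ and
$\Psi(m_u\vee m_0)\ge p_1$ imply $m_u\ge2m_0$ on $T$.
\end{lemma}
\begin{proof}
The functions $m_u$, $u\in B_R$, are equicontinuous. By (A2) they are bounded below
by some $b_0>0$ on a common open neighborhood of the zeros of
$\operatorname{Var}X$. At any other $x\in T$ we have
$\operatorname{Var}X(x)\ge\sigma_0^2>0$, and the hypothesis gives
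$m_u(x)\vee m_0\ge\sigma_0\Phi^{-1}(p_1)$. Take
$2m_0=\min\{b_0,\sigma_0\Phi^{-1}(p_1)\}$.
\end{proof}

From now on $\tilde m_u:=m_u\vee m_0$. The value function
$V(s):=\inf\{\J(u):u\in\Uad,\ \varphi(u)\ge e^s\}$ is convex, nondecreasing, and
finite near $\log p$. Let $\lambda\in\partial V(\log p)$. We call the level $p$
\emph{regular} if
\begin{equation}\label{eq:regular}
 V(\log p+s)\le V(\log p)+\lambda s+Cs^2\qquad\text{for small }|s|.
\end{equation}

\begin{lemma}\label{lem:level}
We have $\lambda>0$, $\varphi(u_p)=p$, and
\begin{equation}\label{eq:growth}
 \J(u)-\J(u_p)-\lambda\log\frac{\varphi(u)}p\ge\frac\alpha2\|u-u_p\|^2
 \qquad(u\in\Uad,\ \varphi(u)>0).
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] Almost every level satisfying (A3) is regular.
\item[(ii)] The level $p$ is regular if, for some $n\in U$ and all small $|t|$, we
have $u_p+tn\in\Uad$ and $t\mapsto\varphi(u_p+tn)$ is $C^2$ with nonzero
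derivative.
\item[(iii)] If $p$ is regular, then $\|u_q-u_p\|\le C|q-p|$ for $q$ near $p$.
\end{itemize}
\end{lemma}
\begin{proof}
For $u$ as in \eqref{eq:growth},
$\J(u)\ge V(\log\varphi(u))\ge\J(u_p)+\lambda\log(\varphi(u)/p)$. Near $u_p$ the
slack is positive, and so $\varphi>0$. If $\lambda=0$, then $u_p$ would be a local
minimizer of $\J$ on $\Uad$ and hence equal to $u_\circ$, contrary to (A3). Thus
$\lambda>0$, and taking $u=u_p$ gives $\varphi(u_p)=p$. So $u_p$ minimizes the
$\alpha$-strongly convex function $\J-\lambda\log\varphi$ on $\Uad$, which yields
\eqref{eq:growth}.

Statement (i) holds because a convex function of one variable is twice
differentiable almost everywhere. For (ii), let $t(s)$ be the $C^2$ function with
$t(0)=0$ and $\varphi(u_p+t(s)n)=pe^s$. The function
$\J(u_p+t(s)n)-\J(u_p)-\lambda s$ is $C^{1,1}$, nonnegative, and zero at $s=0$. It
is therefore $O(s^2)$.

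For (iii), put $s=\log(q/p)$. The midpoint of $u_p$ and $u_q$ is feasible at level
$pe^{s/2}$, so
\[
 V(\log p)+\frac{\lambda s}2\le\J\Big(\frac{u_p+u_q}2\Big)
 \le\frac{V(\log p)+V(\log p+s)}2-\frac\alpha8\|u_q-u_p\|^2 .
\]
Now apply \eqref{eq:regular}.
\end{proof}

\section{Spherical-radial decomposition}\label{sec:srd}

\subsection{Properties of the integrand}

The integrand $f$ has kinks where the active point $x$ changes. What matters for
us is that all of these kinks are concave.

\begin{lemma}\label{lem:f}
There is a sub-Gaussian random variable $\Lambda(\omega)$ such that, for all
$m,m'\ge m_0$,
\[
 |f(m,\omega)-f(m',\omega)|\le\Lambda\|m-m'\|_\infty
\]
and $t\mapsto f(m+t(m'-m),\omega)-\frac12\Lambda^2t^2\|m'-m\|_\infty^2$ is concave
on $[0,1]$. In particular, $\Psi$ is Lipschitz on $\{m\ge m_0\}$.
\end{lemma}
\begin{proof}
Write $f(m,\omega)=\inf_x\psi_x(m(x))$. Both properties pass to infima, so it
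suffices to show $|\psi_x'|\le\Lambda$ and $|\psi_x''|\le\Lambda^2$ on
$[m_0,\infty)$. Let $k\in\{1,2\}$ and $s\ge m_0$.

In case (S), with $z=s/a_\omega(x)$, we have
$\psi_x^{(k)}(s)=s^{-k}z^kF_\chi^{(k)}(z)$, which is bounded. In case (L), with
$z=(s-X'(x))/e(x)$, we have $1/e(x)\le(|z|+W)/m_0$. Hence
\[
 |\psi_x^{(k)}(s)|\le m_0^{-k}(|z|+W)^k|\Phi^{(k)}(z)|\le C(1+W)^k .
\]
The smallest admissible $W$ is a measurable seminorm of $X'$, so it is sub-Gaussian
by Fernique's theorem.
\end{proof}

The proof works for any positive number in place of $m_0$. Thus $\varphi_N$ is
locally semiconcave on $\{m_u>0\}$ and has directional derivatives
$\varphi_N'(u;h)$ there. We call a feasible point $u$ of \eqref{eq:SRD}
\emph{stationary} if there is no $h\in\Uad-u$ with
\[
 \J'(u)h<0\qquad\text{and}\qquad
 \big(\varphi_N(u)>p\ \text{ or }\ \varphi_N'(u;h)>0\big).
\]
Local minimizers are stationary. So are Karush--Kuhn--Tucker points, because by
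semiconcavity every Clarke subgradient $g$ of $\varphi_N$ satisfies
$\langle g,h\rangle\ge\varphi_N'(u;h)$.

\subsection{Convergence rate of stationary points}

\begin{theorem}\label{thm:srd}
Assume (A1)--(A4) and let $p$ be regular. There are $c,C,\eta_0>0$ such that, for
all $N$ and $0<\eta\le\eta_0$, the following holds with probability at least
$1-Ce^{-cN\eta^2}$. Problem \eqref{eq:SRD} has a solution, all its solutions lie in
$B_R$, and every stationary point $u\in B_R$ satisfies
\[
 c\,|\varphi_N(u_p)-p|\le\|u-u_p\|\le\eta .
\]
\end{theorem}
\begin{proof}
Put $\Er(u)=N^{-1}\sum_if(\tilde m_u,\omega_i)-\Psi(\tilde m_u)$. By
Lemma~\ref{lem:f}, $\Er(u)-\Er(v)$ has sub-Gaussian norm at most
$CN^{-1/2}\|S(u-v)\|_\infty$. By \eqref{eq:entropy} and $d<4$, the entropy integral
of a ball of radius $r$ is at most $Cr$. Dudley's inequality in its tail form
\cite[Thm.~8.1.6]{Ver} gives
\[
 \PP\Big(\sup_{\|u-u_p\|\le r}|\Er(u)-\Er(u_p)|>rs\Big)\le Ce^{-cNs^2}
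 \qquad(r,s>0).
\]
Let $\kappa>0$ be a small constant, chosen below. Consider the event that
\begin{gather}
 \sup_{B_R}|\Er|\le\kappa\eta,\qquad
 N^{-1}\textstyle\sum_i\Lambda(\omega_i)^2\le\EE\Lambda^2+1,\label{eq:good1}\\
 \sup_{\|u-u_p\|\le3r}|\Er(u)-\Er(u_p)|\le\kappa r^2
 \quad\text{for all }r=2^k\eta,\ k\ge0.\label{eq:good2}
\end{gather}
We may assume $N\eta^2\ge1$. Summing over $k$, and using the inequalities of
Hoeffding for $\Er(u_p)$ and of Bernstein for $\Lambda^2$, we see that this event
has the claimed probability. We work on it from now on.

If $u\in B_R$ and $N^{-1}\sum_if(\tilde m_u,\omega_i)\ge p$, then $m_u\ge2m_0$ by
\eqref{eq:good1} and Lemma~\ref{lem:slack}. As $f$ is nondecreasing in $m$, this
inequality describes exactly the feasible points in $\Uad\cap B_R$. They form a
weakly compact set that contains $\check u$. This proves the statements on
solutions.

Let $u\in B_R$ be stationary. If $\varphi_N(u)>p$, then $u=u_\circ$ and
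$\varphi(u_\circ)\ge p-\kappa\eta$, which contradicts (A3) for small $\eta_0$. So
$\varphi_N(u)=p$, and the lower bound follows from Lemma~\ref{lem:f} and
\eqref{eq:good1}.

Suppose that $\delta:=\|u-u_p\|>\eta$. We construct a direction that violates
stationarity. Let $q=\varphi(u)$, so that $|q-p|\le\kappa\eta$. For small $\kappa$,
Lemma~\ref{lem:level}(iii) gives $\|u_q-u_p\|\le\delta/2$. Since $u$ is feasible at
level $q$, we have $\J(u_q)\le\J(u)$, and hence
\[
 \J'(u)(u_q-u)\le-\tfrac\alpha2\|u_q-u\|^2\le-\tfrac\alpha8\delta^2 .
\]
Set $h=(1-\theta)u_q+\theta\check u-u$ with $\theta=c_1\delta^2$. Since
$\delta\le2R$, we can fix $c_1>0$ such that $\theta\le1$, $\|h\|\le2\delta$ and
$\J'(u)h<0$. For $\tau\in[0,1]$, log-concavity gives
\[
 \varphi(u+\tau h)\ge q\big(\varphi(\check u)/q\big)^{\tau\theta}
 \ge q+c_2\tau\delta^2 .
\]
By Lemma~\ref{lem:slack}, the slack is at least $2m_0$ on this segment. We apply the
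concavity in Lemma~\ref{lem:f}, and then \eqref{eq:good2} with
$r\in[\delta,2\delta)$:
\[
 \tau\varphi_N'(u;h)\ge\varphi_N(u+\tau h)-\varphi_N(u)-C_1\tau^2\delta^2
 \ge(c_2\tau-8\kappa-C_1\tau^2)\,\delta^2 .
\]
The constants $c_2,C_1$ do not depend on $\kappa$. Choosing first $\tau$ and then
$\kappa$ small, we obtain $\varphi_N'(u;h)>0$, a contradiction.
\end{proof}

The error is thus $O_P(N^{-1/2})$. By the lower bound and the central limit
theorem, this order is exact whenever $f(m_{u_p},\omega)$ has positive variance.

\section{Standard Monte Carlo sampling: upper bounds}\label{sec:upper}

Put $\hat\Er(u):=N^{-1}\#\{i:X_i\le\tilde m_u\}-\Psi(\tilde m_u)$. Let $\nu=1/2$
for $d\le2$ and $\nu=3/5$ for $d=3$.

\begin{lemma}\label{lem:modulus}
For $N\ge2$ and $2/N\le r\le4R$,
\[
 \EE\sup_{\|u-u_p\|\le r}|\hat\Er(u)-\hat\Er(u_p)|\le C(r/r_N)^\nu r_N^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:entropy} there are maps $\pi_n$ of the ball into itself, each with at
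most $2^{2^n}$ values, such that $\pi_0\equiv u_p$ and
\[
 \varepsilon_n(u):=\|S(u-\pi_nu)\|_\infty\le Cr2^{-2n/d}.
\]
For $d=2$, Theorem~\ref{thm:tal} lets us require
$\sum_n(2^n\varepsilon_n(u))^2\le Cr^2$ as well. Let $n_0$ be the least integer with
$2^{n_0(1+2/d)}\ge Nr$. Then $\varepsilon_{n_0}(u)\le\bar\varepsilon:=C2^{n_0}/N$.

For $m,m'\ge m_0$, the events $\{X\le m\}$ and $\{X\le m'\}$ differ with probability
at most $\Psi(m\vee m')-\Psi(m\wedge m')\le C\|m-m'\|_\infty$. Let $t\ge1$. By
Bernstein's inequality and a union bound, outside an event of probability $Ce^{-t}$
we have, for all $u$ and $1\le n\le n_0$,
\[
 |\hat\Er(\pi_nu)-\hat\Er(\pi_{n-1}u)|\le
 Ct\Big(\sqrt{2^n(\varepsilon_n(u)+\varepsilon_{n-1}(u))/N}+2^n/N\Big).
\]
For $v=\pi_{n_0}u$, the indicators belonging to $u$ and $v$ differ only on
\[
 \{X\le\tilde m_v+\bar\varepsilon\}\setminus
 \{X\le(\tilde m_v-\bar\varepsilon)\vee m_0\}.
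\]
This event has probability at most $C\bar\varepsilon$. By the same argument, its
empirical frequency is at most $Ct2^{n_0}/N$ for all $v$ simultaneously.
Integrating over $t$, we bound the expectation in the lemma by
\[
 CN^{-1/2}\sup_u\sum_{n\le n_0}\big(2^n\varepsilon_n(u)\big)^{1/2}
 +CN^{-1}(Nr)^{d/(d+2)} .
\]
For $d=1$ this is at most $C(r/N)^{1/2}$, and for $d=3$ at most
$Cr^{3/5}N^{-2/5}$. For $d=2$, H\"older's inequality bounds the sum by
$(n_0+1)^{3/4}(Cr^2)^{1/4}$, which gives $C(r/N)^{1/2}(\log N)^{3/4}$. By
\eqref{eq:rate}, these are the claimed bounds.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A4) and let $p$ be regular. With probability tending to one,
\eqref{eq:MC} has a solution, and the supremum of $\|\hat u-u_p\|$ over its global
solutions $\hat u$ is $O_P(r_N)$.
\end{theorem}
\begin{proof}
Apply Markov's inequality to Lemma~\ref{lem:modulus} with $r=2^kr_N$ and sum over
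$k\ge0$, using $\nu<1$. For $M\ge1$ we obtain, with probability at least $1-C/M$,
\begin{equation}\label{eq:peel}
 |\hat\Er(u_p)|\le MN^{-1/2},\qquad
 |\hat\Er(u)-\hat\Er(u_p)|\le Mr_N(r_N+\|u-u_p\|)\quad(u\in B_R).
\end{equation}
Let $N$ be large and put $q=p-\hat\Er(u_p)+2Mr_N^2$. Then $|q-p|=o(r_N)$, so
$\|u_q-u_p\|\le r_N$. By \eqref{eq:peel} and Lemma~\ref{lem:slack}, $u_q$ is
feasible for \eqref{eq:MC}. Since $\hat\varphi_N$ is weakly sequentially upper
semicontinuous, solutions exist.

Each solution $\hat u$ satisfies $\J(\hat u)\le\J(u_q)$ and so lies in $B_R$. By
\eqref{eq:peel} and Lemma~\ref{lem:slack}, $\tilde m_{\hat u}=m_{\hat u}$. With
$\delta=\|\hat u-u_p\|$, it follows that
$\varphi(\hat u)\ge p-\hat\Er(\hat u)\ge q-3Mr_N(r_N+\delta)$. Now
\eqref{eq:growth} and \eqref{eq:regular} give
\[
 \tfrac\alpha2\delta^2\le\lambda\log\big(q/\varphi(\hat u)\big)+C(q-p)^2
 \le CMr_N(r_N+\delta).
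\]
Hence $\delta\le CMr_N$.
\end{proof}

\section{Standard Monte Carlo sampling: lower bounds}\label{sec:lower}

In this section we assume (N). We construct a sample-dependent control that is
feasible for \eqref{eq:MC} and cheaper than every feasible control close to $u_p$.

\subsection{Reduction from sample paths to points}

Since constants belong to the Cameron--Martin space, $X=\zeta+X'$ on $T$, with a
nondegenerate centered normal variable $\zeta$ independent of $X'$. In particular,
case (L) applies. Let $F$ be the distribution function of $\zeta$. Put
$Y=m_{u_p}-X'$ and $\Gamma=\min_TY$, and let $x^*$ be the lexicographically first
minimizer of $Y$. Define a finite measure on $T$ by
\[
 \mu(g):=\EE\big[F'(\Gamma)\,g(x^*)\big].
\]
Choose $n\in U$ with $Sn=1$ on $T$. The function $\varphi(u_p+tn)=\EE F(\Gamma-t)$
is smooth and has negative derivative. So $p$ is regular by
Lemma~\ref{lem:level}(ii).

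Lipschitz constants refer to the maximum norm $|\cdot|_\infty$ of $\mathbb R^d$. For
$0<\rho\le1$ set
\[
 D_\rho:=\Gamma-\min_{x\in T}\big(Y(x)-\rho|x-x^*|_\infty\big),\qquad
 Z:=\Gamma-D_\rho-\zeta .
\]
If $g$ is $\rho$-Lipschitz, then $Y-\zeta-g\ge Z-g(x^*)$ on $T$. Therefore
\begin{equation}\label{eq:reduce}
 g(x^*)\le Z\quad\Longrightarrow\quad X\le m_{u_p}-g\ \text{ on }T .
\end{equation}
The next lemma shows that little is lost in this implication.

\begin{lemma}\label{lem:reduce}
With constants independent of $\rho$, the following hold.
\begin{itemize}
\item[(i)] $\PP(g(x^*)\le Z)\ge p-\mu(g)-C(\rho^2+\|g\|_\infty^2)$ for $g\in C(T)$.
\item[(ii)] $\J'(u_p)h=-(\lambda/p)\,\mu(Sh)$ whenever $Sh$ is Lipschitz on $T$.
\item[(iii)] Given $x^*$, the variable $Z$ has a density bounded by $C$. There is a
compact set $E\subset O$ of positive measure, independent of $\rho$, such that the
law of $(x^*,Z)$ dominates $c$ times Lebesgue measure on $E\times[-1,1]$.
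\end{itemize}
\end{lemma}
\begin{proof}
(i) The number $D_\rho$ is the largest of the $2d$ nonnegative numbers
$\Gamma-\min_x(Y(x)\pm\rho(x_j-x_j^*))$. Bounding it by their sum gives
\[
 D_\rho\le\sum_{j=1}^d\big[2\Gamma-\min_T(Y+\rho x_j)-\min_T(Y-\rho x_j)\big].
\]
The function $t\mapsto\EE\min_T(Y+tx_j)=\EE\min_T(m_{u_p}-X+tx_j)$ is smooth by the
Cameron--Martin formula. Hence $\EE D_\rho\le C\rho^2$. Now (i) follows from
$\PP(g(x^*)\le Z)=\EE F(\Gamma-D_\rho-g(x^*))$, from $\EE F(\Gamma)=p$, and from the
boundedness of $F'$ and $F''$.

(ii) We have $\varphi(u_p+th)\le\EE F(\Gamma-tSh(x^*))=p-t\mu(Sh)+O(t^2)$. The
matching lower bound follows from \eqref{eq:reduce} and (i), with $\rho$
proportional to $|t|$. It remains to use that $u_p$ minimizes
$\J-\lambda\log\varphi$ on $U$.

(iii) Given $X'$, the variable $Z$ is normal with fixed variance and mean
$\Gamma-D_\rho$, where $0\le D_\rho\le\operatorname{diam}T$. Its density is thus
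bounded, and on $[-1,1]$ it is at least $w(\Gamma)$ for a positive continuous
function $w$ independent of $\rho$. The measure
$B\mapsto\EE[w(\Gamma)1_B(x^*)]$ is equivalent to the law of $x^*$. By
Lemma~\ref{lem:argmin}, it has a nonzero absolutely continuous part on $O$. Take
for $E$ a compact set of positive measure on which the density of that part is
bounded away from zero.
\end{proof}

\subsection{Fitting the state to the samples}

Let $(x_i^*,Z_i)$ be the points obtained from the samples $X_i$, and put
\[
 G_N(g):=N^{-1}\#\{i:g(x_i^*)\le Z_i\}-\PP(g(x^*)\le Z).
\]
We first increase $G_N$ using bumps of one width $\ell$ and one height $t$.

\begin{lemma}\label{lem:scale}
For all sufficiently small $\ell,t>0$ there is a deterministic family
$\mathcal G(\ell,t)\subset C_c^\infty(O)$ of at most $2^{C\ell^{-d}}$ functions, each
satisfying
\[
 \mu(g)=0,\qquad\|\nabla^kg\|_\infty\le Ct\ell^{-k}\quad(0\le k\le4),
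\]
with the following property. If $Nt\ell^d\ge1$ and $g_0\in C(T)$ is deterministic
with $\|g_0\|_\infty\le1/2$, then with probability at least $1-Ce^{-c\ell^{-d}}$,
\[
 \max_{g\in\mathcal G(\ell,t)}G_N(g_0+g)-G_N(g_0)\ge c\,\big(t/(N\ell^d)\big)^{1/2}.
\]
The family and the constants do not depend on $\rho$.
\end{lemma}
\begin{proof}
Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$ with $0\le\beta\le1$. For each cube
$Q\subset O$ of the grid $\ell\mathbb Z^d$, let $\beta_Q$ be its rescaled copy on
$Q$. As $\ell\to0$, the sum $\sum_Q\int_E\beta_Q$ tends to $|E|\int\beta>0$. It has
at most $C\ell^{-d}$ terms, each at most $\ell^d$. So at least $c\ell^{-d}$ cubes
satisfy $\int_E\beta_Q\ge c\ell^d$.

Group these cubes into disjoint pairs $(Q,Q')$ with
$0<\mu(\beta_Q)\le\mu(\beta_{Q'})$. To each pair assign the function
\[
 -t\beta_Q+t\,\frac{\mu(\beta_Q)}{\mu(\beta_{Q'})}\,\beta_{Q'} .
\]
Let $\mathcal G(\ell,t)$ consist of the sums of these functions over all sets of
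pairs.

Adding the function of one pair to $g_0$ lowers the graph over $Q$ and raises it
over $Q'$. Let $I$ and $I'$ count the points $(x_i^*,Z_i)$ in the two regions swept
out. The pair changes $NG_N$ by $(I-\EE I)-(I'-\EE I')$, and the changes from
different pairs add up. By Lemma~\ref{lem:reduce}(iii), $\EE I\ge cNt\ell^d\ge c$,
and all regions together have probability at most $Ct\le1/2$.

By Lemma~\ref{lem:poisson}, we may replace the counts by independent Poisson
variables with the same means, at the cost of a constant factor in the failure
probability. A Poisson variable is at most its mean with probability bounded away
from zero. If its mean is at least $c$, it also exceeds the mean by one standard
deviation with probability bounded away from zero. So the events
\[
 \{I-\EE I\ge(\EE I)^{1/2},\ I'\le\EE I'\}
\]
are independent and have probability at least $c$. By Hoeffding's inequality, at
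least $c\ell^{-d}$ of them occur, except with probability $e^{-c\ell^{-d}}$.
Selecting these pairs increases $G_N$ by at least
$c\ell^{-d}(Nt\ell^d)^{1/2}/N$.
\end{proof}

A function $g\in\mathcal G(\ell,t)$ is produced by the control $-\Delta g$, whose
squared norm is at most $Ct^2\ell^{-4}$. We now choose the scales so that the gain
dominates this cost. Put $s_N=N^{-1/2}\log N$ and
$\mathcal S_N=N^{-1}\mathbb Z\cap[-s_N,s_N]$.

\begin{proposition}\label{prop:gain}
Let $\theta,\kappa\in(0,1)$. There are $\gamma>0$ and deterministic numbers
$\rho=\rho_N$ such that, for large $N$, we have $\rho^2\le\kappa\gamma r_N^2$ and the
following holds with probability at least $1-\theta$. For each $s\in\mathcal S_N$
there is a $\rho$-Lipschitz $g\in C_c^\infty(O)$ with
\[
 \mu(g)=0,\quad\|g\|_\infty\le\rho,\quad\|\Delta g\|^2\le\kappa\gamma r_N^2,\quad
 G_N(s+g)\ge G_N(0)+\gamma r_N^2 .
\]
\end{proposition}
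\begin{proof}
For deterministic $g$, the variable $Z-g(x^*)$ has a bounded density. The maximal
inequality for an empirical distribution function on an interval gives
\begin{equation}\label{eq:shift}
 \sup_{|s|\le s_N}|G_N(s+g)-G_N(g)|=O_P\big((s_N/N)^{1/2}\big)=o_P(r_N^2).
\end{equation}
In each case below, $\rho$ is a constant times the sum of $t/\ell$ over the scales
used. We call $\rho^2+\|\Delta g\|^2$ the cost and the increase of $G_N$ the gain.
By \eqref{eq:shift} with $g=0$, it suffices to obtain a gain over $G_N(s)$ of order
$r_N^2$, with an arbitrarily small ratio of cost to gain.

\emph{Case $d=1$.} Fix $\ell$ so small that the failure probability in
Lemma~\ref{lem:scale} is below $\theta/2$. Take $g_0=0$ and $t=aN^{-1/3}$. The gain
is at least $c(a/\ell)^{1/2}r_N^2$, and the cost is at most $Ca^2\ell^{-4}r_N^2$. The
ratio is small for small $a$. The family $\mathcal G(\ell,t)$ has bounded size, so
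\eqref{eq:shift} carries the gain over to all $s\in\mathcal S_N$.

\emph{Case $d=3$.} Take $\ell=MN^{-1/7}$ and $t=1/(N\ell^3)$. Apply
Lemma~\ref{lem:scale} with $g_0=s$ for each $s\in\mathcal S_N$. The total failure
probability tends to zero. The gain is at least $cM^{-3}r_N^2$, and the cost is at
most $CM^{-10}r_N^2$. The ratio is small for large $M$.

\emph{Case $d=2$.} Here every scale contributes equally. For a constant $M\ge2$ let
\[
 \ell_j=N^{-1/14}M^{-j},\qquad t_j=aN^{-1/3}\ell_j^2,\qquad
 1\le j\le L:=\Big\lfloor\frac{\log N}{14\log M}\Big\rfloor .
\]
Then $\ell_j\ge N^{-1/7}$, so $Nt_j\ell_j^2\ge1$ for large $N$. At scale $j$, apply
Lemma~\ref{lem:scale} to \emph{every} function $g_0=s+g_1+\dots+g_{j-1}$ with
$s\in\mathcal S_N$ and $g_k\in\mathcal G(\ell_k,t_k)$. There are at most
$N2^{CM^{-2}\ell_j^{-2}}$ such functions. We fix $M$ so large that the total failure
probability is at most $CN\sum_j\exp(-c\ell_j^{-2}/2)$, which tends to zero.

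Outside this event we can, for each $s$, choose $g_1,\dots,g_L$ successively, each
with gain at least $ca^{1/2}N^{-2/3}$. Let $g=\sum_jg_j$. For $j\le k$, integration
by parts gives
\[
 |\langle\Delta g_j,\Delta g_k\rangle|=|\langle\Delta^2g_j,g_k\rangle|
 \le Ct_j\ell_j^{-4}t_k=Ca^2N^{-2/3}M^{-2(k-j)} .
\]
So the cost is at most $Ca^2LN^{-2/3}$, while the gain is at least
$ca^{1/2}LN^{-2/3}$. Since $LN^{-2/3}$ is of order $r_N^2$, a small $a$ completes the
proof.
\end{proof}

\subsection{Exact order of the control error}

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3) and (N). Then case (L) applies and $p$ is regular, so
Theorems~\ref{thm:srd} and~\ref{thm:upper} hold. Moreover,
\[
 \lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\
 \PP\big(\text{some global solution $\hat u$ of \eqref{eq:MC} has }
 \|\hat u-u_p\|\le\varepsilon r_N\big)=0 .
\]
\end{theorem}
\begin{proof}
The first statement was shown above. Fix $\theta\in(0,1)$, and apply
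Proposition~\ref{prop:gain} with a small $\kappa$ that depends only on the data.
Write $e_N=\hat\Er(u_p)=O_P(N^{-1/2})$. The events $\{Z\ge0\}$ and $\{X\le m_{u_p}\}$
differ with probability at most $C\EE D_\rho\le C\rho^2$. Hence
\[
 G_N(0)=e_N+O_P(\rho N^{-1/2})=e_N+o_P(r_N^2).
\]
Since $r_N^2=o(N^{-1/2})$, with probability tending to one there is an
$s\in\mathcal S_N$ with
\[
 s\,\mu(1)=e_N+\tfrac12\gamma r_N^2+O(1/N).
\]
Let $g$ be the corresponding function from Proposition~\ref{prop:gain}, and put
$v=u_p+sn-\Delta g$. Then $m_v=m_{u_p}-s-g$. By \eqref{eq:reduce},
Lemma~\ref{lem:reduce}(i) and $s_N^2=o(r_N^2)$,
\begin{align*}
 \hat\varphi_N(v)&\ge p-s\mu(1)-C(\rho^2+s_N^2)+G_N(s+g)\\
 &\ge p+\big(\tfrac12-C\kappa\big)\gamma r_N^2-o_P(r_N^2).
\end{align*}
By Lemma~\ref{lem:reduce}(ii) and (A1),
\[
 \J(v)\le\J(u_p)-(\lambda/p)\,s\mu(1)+C(s_N^2+\kappa\gamma r_N^2).
\]
The constants $C$ do not depend on $\theta$, $\kappa$ or $\gamma$. So for small
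$\kappa$, with probability at least $1-\theta-o(1)$, the control $v$ is feasible for
\eqref{eq:MC} and
\begin{equation}\label{eq:cheap}
 \J(v)\le\J(u_p)-(\lambda/p)\big(e_N+\tfrac14\gamma r_N^2\big).
\end{equation}

By Lemma~\ref{lem:modulus}, with probability at least $1-C\varepsilon^\nu/\gamma$ we
have $\hat\Er(u)\le e_N+\gamma r_N^2/8$ whenever $\|u-u_p\|\le\varepsilon r_N$. For
large $N$, $\tilde m_u=m_u$ on this ball. Each feasible $u$ in the ball then has
$\varphi(u)\ge p-e_N-\gamma r_N^2/8$, and \eqref{eq:growth} gives, uniformly in $u$,
\[
 \J(u)\ge\J(u_p)-(\lambda/p)\big(e_N+\tfrac18\gamma r_N^2\big)-O_P(1/N).
\]
By \eqref{eq:cheap}, no such $u$ is a solution. The upper limit in the theorem is
therefore at most $\theta+C\varepsilon^\nu/\gamma$. Let $\varepsilon\to0$ and then
$\theta\to0$.
\end{proof}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

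We first state the case of Talagrand's bound on $\gamma_{1,2}$ for uniformly convex
balls that is used in Lemma~\ref{lem:modulus}; see \cite[Sec.~4.1]{Tal}. A seminorm
is reduced to a norm by passing to the orthogonal complement of its kernel.

\begin{theorem}[Talagrand]\label{thm:tal}
Let $B$ be the unit ball of a Hilbert space and $|\cdot|$ a continuous seminorm.
Suppose that, for each $n\ge0$, $B$ is covered by $2^{2^n}$ balls of $|\cdot|$-radius
$A2^{-n}$. Then there are sets $B_n\subset B$ with $\#B_n\le2^{2^n}$ such that
\[
 \sum_{n\ge0}\Big(2^n\min_{v\in B_n}|h-v|\Big)^2\le CA^2\qquad(h\in B),
\]
where $C$ is an absolute constant.
\end{theorem}

The next proof uses a theorem of Calder\'on and Zygmund \cite{CZ}: a function in
$W^{2,q}(O)$ with $q>\max\{1,d/2\}$ has a second-order Taylor expansion at almost
every point. We apply it with $q=2$.

\begin{lemma}\label{lem:argmin}
Under (N), $\PP(x^*\in O\setminus\mathcal Z)>0$ for every Borel set $\mathcal Z$ of
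Lebesgue measure zero.
\end{lemma}
\begin{proof}
By the assumption on the Cameron--Martin space,
\[
 X(x)=\eta_*+\langle\eta,x\rangle-\eta_0|x|^2+X''(x)\qquad(x\in T),
\]
where $(\eta_*,\eta,\eta_0)$ is a nondegenerate Gaussian vector independent of $X''$.
Condition on $X''$ and put $Y_0=m_{u_p}-X''\in H^2(O)\cap C(T)$. Then $x^*$ minimizes
\[
 Y_{\eta,\eta_0}(x):=Y_0(x)+\eta_0|x|^2-\langle\eta,x\rangle .
\]
By the theorems of Calder\'on--Zygmund and Lusin, there are $M<\infty$ and a compact
set $E'\subset O\setminus\mathcal Z$ of positive measure on which $\nabla Y_0$ is
continuous and
\[
 Y_0(x')\ge Y_0(x)+\langle\nabla Y_0(x),x'-x\rangle-M|x'-x|^2
 \qquad(x\in E',\ x'\in T).
\]
Let $\eta_0\ge M+1$ and $H(x)=\nabla Y_0(x)+2\eta_0x$. For $x\in E'$ and $x'\in T$,
\[
 Y_{H(x),\eta_0}(x')-Y_{H(x),\eta_0}(x)\ge|x'-x|^2 .
\]
Thus $\eta\in H(E')$ implies $x^*\in E'$. Adding this inequality to the one with $x$
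and $x'$ exchanged gives $|H(x)-H(x')|\ge2|x-x'|$ on $E'$. So $E'$ is a Lipschitz
image of the compact set $H(E')$, which must have positive measure. As
$(\eta,\eta_0)$ has a positive density, $\PP(x^*\in E'\mid X'')>0$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $P$ be a probability measure and $P(A)\le1/2$. Consider an event determined by
the points of a sample that fall in $A$. Its probability for $N$ independent points
with law $P$ is at most an absolute constant times its probability for a Poisson
process with intensity $NP$.
\end{lemma}
\begin{proof}
The first model is the second one conditioned on having $N$ points in total. By
Stirling's formula, this condition has probability at least $cN^{-1/2}$. The number
of points outside $A$ is independent of the points in $A$ and has mean at least
$N/2$. So it takes any given value with probability at most $CN^{-1/2}$. Dividing the
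two bounds gives the claim.
\end{proof}

\end{document}
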